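\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\croco}{\textsc{CRoCO}}
\newcommand{\crocs}{\textsc{CRoCS}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Cascaded Densities for Corruption-Robust Contextual Search\\ and Convex Optimization with Movement Costs}
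\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual search and convex optimization under adversarially corrupted feedback, for a learner who also pays for moving its query point. In dimension $d$, with horizon $T$ and total corruption $C$, Paes Leme, Podimata and Schneider obtained regret $O(C+d\log T)$, and recent work lowered this to the optimal $O(C+\sqrt d)$. We prove that $O(C+\sqrt d)$ can be achieved for the regret \emph{plus the total distance traveled by the queries}. More generally, when movement has unit price $\lambda$, the optimal total cost is $\Theta(C+(1+\lambda)\sqrt d)$. Our algorithm is deterministic and knows neither $C$ nor $T$. We do not claim that it runs in polynomial time.

The algorithm maintains a cascade of log-concave densities, with lower temperatures at finer scales. We show that the centroid and the widths of the cascade are stable enough for the query point to follow them lazily.
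\end{abstract}

\section{Introduction}

Contextual search is the problem of learning a linear function from one-bit answers. A vector $\theta^\star$ in the unit ball of $\R^d$ is hidden. In round $t$ the learner sees a context $u_t$, guesses the value $\ip{u_t}{\theta^\star}$, and is told only whether the guess was too high or too low. The standard example is a seller who posts a price and observes whether the item sells. In the corrupted version of the problem, an adversary may perturb the values by an unknown total amount $C$.

\citet{pps22} gave an algorithm whose total absolute error is $O(C+d\log T)$. They derived it from a general theorem on convex optimization with corrupted subgradients. The bound has since been improved to $O(C+\sqrt d)$ \citep{gupta26,sakaue26b}, and this order is optimal.

These guarantees concern accuracy alone. A seller who prices by a linear rule may also care about how much the rule changes, and an optimizer that tunes a running system pays for each adjustment. We show that the learner can be charged for all of its movement with no loss in the order of the bound. With the Lipschitz constant and the diameter normalized to one, our results are as follows.
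\begin{enumerate}
\item For \emph{corruption-robust convex optimization}, the regret plus $\lambda$ times the total movement is $O(C+(1+\lambda)\sqrt d)$, for every horizon (Theorem~\ref{thm:main}). This is optimal in $C$, $\lambda$ and $d$ jointly (Theorem~\ref{thm:lower}).
\item For \emph{contextual search with the symmetric loss}, the same bound holds for the total error plus $\lambda$ times the movement of the learner's linear hypothesis (Corollary~\ref{cor:cs}).
\end{enumerate}

\subsection{Corruption-Robust Convex Optimization with Movement Costs}

In corruption-robust convex optimization (\croco), the learner queries points $x_1,x_2,\dots$ and receives approximate subgradients of convex functions that share a minimizer. It never sees function values. Its movement is $\sum_t\norm{x_{t+1}-x_t}$.

Regret and movement have each been brought down to $\sqrt d$, by separate lines of work (Table~\ref{tab:compare}). Variable-metric methods have optimal regret, but their analysis measures steps in a changing metric, and we know of no comparable bound on the Euclidean length of their paths. Algorithms for chasing nested convex bodies stay inside a shrinking knowledge set with optimal movement. However, a single corrupted answer can remove the minimizer from that set. Even without corruption, staying inside the set does not bound the regret, since a boundary point can receive the same cut forever.

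Theorem~\ref{thm:main} gives both guarantees with one algorithm, under corruption. To our knowledge this joint guarantee is new. Its two special cases, the regret bound alone and the chasing bound alone, are known.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Method} & \textbf{Regret} & \textbf{Movement}\\
\hline\hline
Gradient descent & $O(C+\sqrt T)$ & $O(\sqrt T)$\\
Log-concave density \citep{pps22} & $O(C+d\log T)$ & --\\
Variable metric \citep{gupta26,sakaue26b} & $O(C+\sqrt d)$ & --\\
Nested body chasing \citep{nested26} & -- & $O(\sqrt d)$ if $C=0$\\
\hline
\textbf{Cascaded density (this paper, $\lambda=1$)} & $O(C+\sqrt d)$ & $O(C+\sqrt d)$\\
\hline
\end{tabular}
\caption{Guarantees for \croco. A dash means that we know of no stated bound. The first three methods run in polynomial time; we prove no running-time bound for ours.}\label{tab:compare}
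\end{table}

\subsection{Overview of Results and Techniques}

The algorithm of \citet{pps22} queries the centroid of one log-concave density. Its $d\log T$ term is the entropy needed to concentrate that density on a ball of radius $1/T$: each of the $\log T$ scales costs $d$. We generate a random point in stages, one per scale. Every stage has a log-concave conditional density, and stage $k$ runs at temperature $2^{-k}$. Scale $k$ then costs $O(2^{-k}d)$, which is summable.

The resulting distribution need not be log-concave, so the usual tools for controlling a centroid do not apply. Our main technical step is a stability property (Lemma~\ref{lem:stable}). Measure time by the progress that the potential is guaranteed to make. During a period of length $\Delta$, the marginal in a direction of width $s$ moves by $O(\Delta^{1/4}s+\Delta^{5/4})$. The first term is a small fraction of the width, so the query point can ignore it. The second requires a move, but it is superlinear in $\Delta$, so its cost is summable over a geometric family of time scales (Lemma~\ref{lem:move}).

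Section~\ref{sec:croco} proves the upper bound and derives its consequences. Section~\ref{sec:lower} proves the lower bounds.

\subsection{Related Work}

We draw on three lines of work: contextual search, online problems with movement costs, and multiscale Gibbs distributions.

\paragraph{Contextual Search and Low-Regret Cutting Planes.}
\citet{liu21} used a multiscale volume potential for noiseless contextual search, and \citet{klps23} introduced the corrupted problem. \croco{} without corruption is essentially the cutting-plane game of \citet{gollapudi21}, which underlies online inverse optimization. \citet{cai26} obtained regret $O(d)$ for that game. \citet{sakaue26a} reached $O(\sqrt d)$ for inverse optimization. \citet{gupta26} achieved $O(\sqrt d)$ for the game in polynomial time and announced an extension to $O(C+\sqrt d)$, and \citet{zhou26} reduced the work per round to $O(d^2)$.

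The closest work to ours is \citet{sakaue26b}. His Theorem~1 gives \croco{} regret $C+O(\sqrt d+d^{1/4}\sqrt C)$ without knowledge of $C$. Our surrogate loss, which trades linearized regret against its absolute value, follows the form of his Theorem~2. Our inequality~\eqref{eq:master} adds the movement term to that fixed-parameter theorem. We do not reproduce his automatic tuning of the parameter.

\paragraph{Movement Costs.}
Lazy updates for switching costs go back at least to \citet{kv05}. For chasing nested convex bodies, \citet{bklls20} obtained competitive ratio $O(\sqrt{d\log d})$ by combining Gaussian-weighted centroids with local corrections. The optimal ratio $O(\sqrt d)$ was obtained recently \citep{nested26}. General convex function chasing has ratio $O(d)$ \citep{aggt20,sellke20}, which cannot be improved \citep{christianson26}. In these problems the player sees the entire request before moving. Our learner moves first and then sees one corrupted subgradient.

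\paragraph{Multiscale Gibbs Distributions.}
Nested Gaussian log-exponential averages at different temperatures appear in the Parisi formula for spin glasses \citep{guerra03,ac15}. Scale-dependent entropic regularization has been used in online regression \citep{gg15}, metrical task systems \citep{cl19} and statistical learning \citep{aa20}. Our cascade is a construction of this kind. Lemma~\ref{lem:tails} adapts to it the argument by which \citet{borell74} bounded the tails of log-concave measures.

\section{Model \& Preliminaries}

We first collect some facts about densities and then define the two settings.

\subsection{Density Functions}

Norms of vectors are Euclidean, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The symbols $\lesssim$, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

\paragraph{Distances.} For distributions $P,Q$ with densities $p,q$, let $\TV(P,Q)=\int(p-q)_+$, $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ and $\KL(P\Vert Q)=\int p\log(p/q)$. We use the standard inequalities $H^2\le2\,\TV$ and $H^2\le\KL$, and the variational inequality $\E_PX\le\KL(P\Vert Q)+\log\E_Qe^X$. Factoring $p-q$ and applying Cauchy--Schwarz gives
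\begin{equation}\label{eq:hell}
|\E_PX-\E_QX|\le H(P,Q)\big(\norm X_{L^2(P)}+\norm X_{L^2(Q)}\big).
\end{equation}

\paragraph{Log-Concavity.} The Pr\'ekopa--Leindler inequality \citep{prekopa73} states the following. Let $\tau\in(0,1)$ and let $f,f_0,f_1\ge0$ be integrable on $\R^d$. If $f((1-\tau)a+\tau b)\ge f_0(a)^{1-\tau}f_1(b)^\tau$ for all $a,b$, then $\int f\ge(\int f_0)^{1-\tau}(\int f_1)^\tau$.

\begin{definition}[Convex Triples]
A triple $(G,G^0,G^1)$ of functions on $\R^d$ is \emph{$\tau$-convex} if $G((1-\tau)a+\tau b)\le(1-\tau)G^0(a)+\tau G^1(b)$ for all $a,b$.
\end{definition}

\subsection{Setting 1: Contextual Search with Movement Costs}

\paragraph{Protocol.} In corruption-robust contextual search (\crocs), a hidden vector $\theta^\star$ satisfies $\norm{\theta^\star}\le1$. Round $t$ proceeds as follows.
\begin{enumerate}
\item The learner holds a hypothesis $x_t$ with $\norm{x_t}\le1$.
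\item The adversary reveals a context $u_t$ with $\norm{u_t}\le1$ and picks a hidden $z_t\in[-1,1]$. The target value is $y_t^\star=\ip{u_t}{\theta^\star}+z_t$.
\item The learner guesses $y_t=\ip{u_t}{x_t}$ and observes the sign $\sigma_t\in\{-1,1\}$ of $y_t^\star-y_t$, with ties broken arbitrarily.
\end{enumerate}
The symmetric loss of the round is $|y_t-y_t^\star|$, and the total corruption is $C_1=\sum_t|z_t|$.

\subsection{Setting 2: Convex Optimization with Movement Costs}

We use the version of \croco{} for which \citet[Theorem~3.1]{pps22} prove their bound $O(C+dLD\log(T/L))$. The domain $K\subset\R^d$ is compact and convex with diameter $D>0$. The functions $f_t:K\to\R$ are convex and $L$-Lipschitz, and they have a common minimizer $x^\star$. A single fixed function is a special case.

\paragraph{Protocol.} In round $t$ the learner queries $x_t\in K$. The adversary, who may be adaptive, returns a vector $\tilde\nabla_t$ with $\norm{\tilde\nabla_t}\le L$ and
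\begin{equation}\label{eq:oracle}
f_t(z)\ge f_t(x_t)+\ip{\tilde\nabla_t}{z-x_t}-\epsilon_t\qquad\text{for all }z\in K,
\end{equation}
where $\epsilon_t\ge0$ and $\sum_t\epsilon_t\le C$. The learner knows $K$ and $L$ and observes only the vectors $\tilde\nabla_t$. We set
\[
\Reg=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad \Move=\sum_{t=1}^{T-1}\norm{x_{t+1}-x_t}.
\]

\section{Corruption-Robust Convex Optimization with Movement Costs}\label{sec:croco}

This section proves the following theorem and then applies it to online convex optimization and to \crocs.

\begin{theorem}[Cost of the Cascaded Density Algorithm]\label{thm:main}
Let $\lambda\ge0$ and $\eta\in(0,1/3]$. On every instance of \croco{} and for every $T$, Algorithm~\ref{alg:cascade} satisfies
\[
\Reg+\lambda L\cdot\Move\le(1+3\eta)\,C+O\Big(\frac{1+\lambda\sqrt{\log(1/\eta)}}{\eta}\,LD\sqrt d\Big).
\]
In particular, $\eta=1/3$ gives $\Reg+\lambda L\cdot\Move\le2C+O\big((1+\lambda)LD\sqrt d\big)$.
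\end{theorem}

Translate $K$ so that it contains the origin. Multiply lengths by $\sqrt d/D$ and function values by $\sqrt d/(LD)$. This multiplies each of $\Reg$, $L\cdot\Move$, $C$ and $LD$ by $\sqrt d/(LD)$. We therefore describe and analyze the algorithm with $L=1$, $D=\sqrt d$ and $0\in K$.

\subsection{The Cascaded Density Algorithm}

The algorithm records the feedback in a convex Lipschitz function $W:\R^d\to\R$, which is small at points that agree with the feedback. It turns $W$ into a distribution as follows.

For $k\ge0$, define the temperature $\alpha_k=2^{-k}$ and the scale $\rho_k=2^{-8k}$, and let $\varphi_k$ be the density of $N(0,\rho_k^2I)$. For a Lipschitz function $G$, let
\[
S_kG(z)=-\alpha_k\log\int e^{-G(z')/\alpha_k}\varphi_k(z'-z)\,dz'.
\]

\begin{definition}[Cascade]
Let $V_k=\lim_{n\to\infty}S_kS_{k+1}\cdots S_nW$. The \emph{cascade} of $W$ is the Markov chain with $Z_0=0$ in which $Z_{k+1}$, given $Z_k=z$, has density
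\begin{equation}\label{eq:kernel}
p_k(z'\mid z)=e^{(V_k(z)-V_{k+1}(z'))/\alpha_k}\,\varphi_k(z'-z).
\end{equation}
Its \emph{potential} is $\Phi(W)=V_0(0)$.
\end{definition}

The next lemma shows that this definition makes sense. Its routine proof is in the Appendix.

\begin{lemma}\label{lem:valid}
Each $S_k$ maps $\tau$-convex triples of Lipschitz functions to $\tau$-convex triples. If $W$ is convex and Lipschitz, then the functions $V_k$ exist and are convex, smooth and Lipschitz. Moreover $V_k=S_kV_{k+1}$, $V_k\to W$ uniformly, and $Z_k$ converges in $L^2$ to a limit $Z_\infty$.
\end{lemma}

We write $\E_W$ for expectation under the cascade and $P_W^k$ for the law of $(Z_1,\dots,Z_k)$. For a function $\ell$ on $\R^d$, we abbreviate $\E_W\ell(Z_\infty)$ to $\E_W\ell$. The \emph{centroid}, the \emph{width} in direction $g$ and the \emph{centroid body} are
\[
m_W=\E_WZ_\infty,\qquad s_W(g)=\E_W|\ip g{Z_\infty-m_W}|,\qquad \cB_W=\{v:\ip gv\le s_W(g)\ \ \forall g\}.
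\]
Since $s_W$ is a seminorm, $\cB_W$ is a symmetric compact convex set with support function $s_W$. For $W=W_t$ we write $m_t$, $s_t$ and $\cB_t$.

The algorithm keeps a point $v_t\in m_t+\frac\eta4\cB_t$ and moves it according to a clock $\Gamma_t$. Fix a sufficiently small absolute constant $c>0$, and for $j\ge0$ set
\[
\delta_j=(c\eta2^{-j})^4,\qquad \beta_j=\frac\eta4(1-2^{-j}),\qquad \kappa=\sqrt{\log(1/\delta_0)},\qquad \gamma=\frac{c\eta}{1+\lambda\kappa}.
\]

\begin{definition}[Rank and Parent]
Round $1$ has \emph{rank} $0$. The rank of a round $t\ge2$ is the least $j$ such that $(\Gamma_{t-1},\Gamma_t]$ contains an integer multiple of $\delta_j$. It is $\infty$ if $\Gamma_t=\Gamma_{t-1}$. If the rank of $t$ is finite and positive, the \emph{parent} of $t$ is the last earlier round of smaller rank.
\end{definition}

\begin{algorithm}[htbp]
\caption{Cascaded Density Algorithm for \croco}\label{alg:cascade}
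\DontPrintSemicolon\SetAlgoNoLine
Initialize $W_1=0$ and $\Gamma_1=0$.\;
\For{rounds $t=1,2,\dots$}{
Let $j$ be the rank of $t$. If $j=0$, set $v_t=m_t$. If $j=\infty$, set $v_t=v_{t-1}$. Otherwise let $v_t$ be the Euclidean projection of $v_p$ onto $m_t+\beta_j\cB_t$, where $p$ is the parent of $t$.\;
Query the Euclidean projection $x_t$ of $v_t$ onto $K$, and receive $\tilde\nabla_t$.\;
Set $g_t=\tilde\nabla_t+\ip{\tilde\nabla_t}{n_t}_-\,n_t$, where $n_t=(v_t-x_t)/\norm{v_t-x_t}$, or $n_t=0$ if $v_t=x_t$.\;
With $\ell_t(z)=\gamma\big(\ip{g_t}{z-v_t}+\eta\,|\ip{g_t}{z-v_t}|\big)$, update
\[W_{t+1}=W_t+\ell_t,\qquad \Gamma_{t+1}=\Gamma_t+6\gamma\,s_t(g_t).\]
}
\end{algorithm}

The passage from $\tilde\nabla_t$ to $g_t$ is the constraint reduction of \citet{cutkosky20}. It deletes the component of $\tilde\nabla_t$ along $n_t$ when that component is negative. Hence $\norm{g_t}\le1$ and $\ip{g_t}{v_t-x_t}\ge0$. Since $\ip{n_t}{x_t-\theta}\ge0$ for $\theta\in K$, we get
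\begin{equation}\label{eq:reduction}
\ip{g_t}{v_t-\theta}\ge\ip{g_t}{x_t-\theta}\ge\ip{\tilde\nabla_t}{x_t-\theta}\qquad\text{for all }\theta\in K.
\end{equation}

\subsection{Properties of the Cascade}

Throughout this subsection, $W$ and $W'$ are convex and Lipschitz, and primes mark objects built from $W'$. We begin with the potential, and with the effect of an update on the law of the chain.

\begin{lemma}[Potential]\label{lem:pot}
Let $\ell=W'-W$ and $k\ge1$.
\begin{enumerate}
\item[(a)] $\Phi(W)\le W(\theta)+\norm\theta^2/2+12d$ for every $\theta\in\R^d$.
\item[(b)] $\Phi(W')-\Phi(W)\ge\E_{W'}\ell$, and $\alpha_{k-1}\KL(P_W^k\Vert P_{W'}^k)\le\E_W\ell-\E_{W'}\ell$.
\item[(c)] $\alpha_k\TV(P_W^k,P_{W'}^k)\le\E_W\ell_++\E_{W'}\ell_-$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider any integrable process with $Z_0=0$ that converges in $L^1$. By \eqref{eq:kernel} and the uniform convergence $V_j\to W$, the following sum telescopes:
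\begin{equation}\label{eq:telescope}
\sum_{j\ge0}\alpha_j\,\E\log\frac{p_j(Z_{j+1}\mid Z_j)}{\varphi_j(Z_{j+1}-Z_j)}=\Phi(W)-\E\,W(Z_\infty).
\end{equation}

(a) Take independent $Z_j\sim N(\theta,\rho_j^2I)$ for $j\ge1$, so that $Z_\infty=\theta$. Relative entropy is nonnegative, so replacing $p_j$ by the true density of $Z_{j+1}$ can only increase the $j$-th expectation in \eqref{eq:telescope}. After the replacement it equals
\[
d\log\frac{\rho_j}{\rho_{j+1}}-\frac d2+\frac{\E\norm{Z_{j+1}-Z_j}^2}{2\rho_j^2}.
\]
For $j\ge1$ this is $d(\log256+2^{-17})\le6d$, and for $j=0$ it is at most $6d+\norm\theta^2/2$. The claim follows from $\sum_j\alpha_j=2$.

(b) Apply \eqref{eq:telescope} to $W$ and to $W'$, both times with the cascade of $W$ as the process. Subtracting gives
\[
\sum_{j\ge0}\alpha_j\,\E_W\log(p_j/p_j')=\Phi(W)-\Phi(W')+\E_W\ell.
\]
Every term on the left is nonnegative. Exchanging $W$ and $W'$ thus proves the first claim. The first claim bounds the right side above by $\E_W\ell-\E_{W'}\ell$. By the chain rule, the left side is at least $\alpha_{k-1}\KL(P_W^k\Vert P_{W'}^k)$.

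(c) By \eqref{eq:kernel}, every Lipschitz $h$ satisfies
\begin{equation}\label{eq:tilt}
S_j(V_{j+1}+h)(z)=V_j(z)-\alpha_j\log\E_W\big[e^{-h(Z_{j+1})/\alpha_j}\mid Z_j=z\big].
\end{equation}
Suppose first that $\ell\ge0$. Then $e_j=V_j'-V_j\ge0$, because the operators $S_j$ are monotone. Equation~\eqref{eq:tilt} and Jensen's inequality give $e_j(Z_j)\le\E_W[e_{j+1}(Z_{j+1})\mid Z_j]$, and hence $\E_We_j(Z_j)\le\E_W\ell$ for all $j$. The densities $\pi,\pi'$ of $P_W^k,P_{W'}^k$ satisfy
\[
\log\frac{\pi}{\pi'}=\sum_{j<k}\frac{e_{j+1}(Z_{j+1})-e_j(Z_j)}{\alpha_j}\le\sum_{j<k}\frac{e_{j+1}(Z_{j+1})}{\alpha_j}.
\]
Therefore $\TV=\E_W(1-\pi'/\pi)_+\le\E_W(\log(\pi/\pi'))_+\le2^k\,\E_W\ell$. For general $\ell$, use the triangle inequality through the convex function $\max(W,W')=W+\ell_+=W'+\ell_-$.
\end{proof}

Next we show that stage $k$ determines each marginal of $Z_\infty$ up to $O(\rho_k)$. For $k\ge1$, put $w_k=1-2^{-15k}$ and $\bar Z_k=Z_k/w_k$. It will matter that this normalization does not depend on $W$.

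\begin{lemma}[Increments]\label{lem:steps}
Let $\norm g\le1$ and $k\ge1$.
\begin{enumerate}
\item[(a)] We have $\E_W\bar Z_k=m_W$ and $s_W(g)\le3$. Under the cascade of $W$,
\[\norm{\ip g{\bar Z_{k+1}-\bar Z_k}}_{L^2}\le3\rho_k\qquad\text{and}\qquad\norm{\ip g{Z_\infty-\bar Z_k}}_{L^2}\le4\rho_k.\]
\item[(b)] We have $\norm{m_W-m_{W'}}\le2\sqrt{\KL(P_W^1\Vert P_{W'}^1)}$. If $\TV(P_W^1,P_{W'}^1)\le\Delta$ for some $\Delta\in(0,1/8]$, then $\norm{m_W-m_{W'}}\le4\Delta\sqrt{\log(1/\Delta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $N_j=\nabla V_j(Z_j)$. We can differentiate $V_j=S_jV_{j+1}$ either through the Gaussian factor or, after a change of variables, through $V_{j+1}$. This gives
\begin{align}
N_j&=-\frac{\alpha_j}{\rho_j^2}\,\E_W[Z_{j+1}-Z_j\mid Z_j]=\E_W[N_{j+1}\mid Z_j],\label{eq:grad}\\
\nabla^2V_j(Z_j)&=\frac{\alpha_j}{\rho_j^2}I-\frac{\alpha_j}{\rho_j^4}\Cov(Z_{j+1}\mid Z_j)\label{eq:hess1}\\
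&=\E_W[\nabla^2V_{j+1}(Z_{j+1})\mid Z_j]-\frac1{\alpha_j}\Cov(N_{j+1}\mid Z_j).\label{eq:hess2}
\end{align}
Convexity and \eqref{eq:hess1} give $0\preceq\nabla^2V_j\preceq(\alpha_j/\rho_j^2)I$ and $\Cov(Z_{j+1}\mid Z_j)\preceq\rho_j^2I$. In particular $V_{j+1}$ has bounded first and second derivatives, which justifies differentiating through it. Equation~\eqref{eq:hess2} now gives $\Cov(N_{j+1}\mid Z_j)\preceq2(\alpha_{j+1}/\rho_{j+1})^2I$.

By \eqref{eq:grad}, $(N_j)$ is a martingale with a deterministic start. Summing a geometric series yields $\Cov(N_j)\preceq3(\alpha_j/\rho_j)^2I$. The law of total covariance and \eqref{eq:grad} then give
\[
\Cov(Z_{j+1}-Z_j)\preceq\rho_j^2I+3\rho_j^2I=4\rho_j^2I.
\]
So every $\ip g{Z_j}$, including $j=\infty$, has standard deviation at most $2\sum_i\rho_i\le3$. This proves $s_W(g)\le3$.

Equation~\eqref{eq:grad} also gives $\E_W[Z_{j+1}-Z_j]=-2^{-15j}N_0$, and hence $\E_WZ_k=w_km_W$. Thus
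\[
\bar Z_{k+1}-\bar Z_k=w_{k+1}^{-1}(Z_{k+1}-Z_k)-(w_k^{-1}-w_{k+1}^{-1})Z_k
\]
has mean zero. Since $w_{k+1}^{-1}\le1.01$ and $0\le w_k^{-1}-w_{k+1}^{-1}\le\rho_k/64$, the first $L^2$ bound follows. Summing it gives the second.

(b) Completing the square, and then using convexity of $V_0$ and \eqref{eq:grad}, we get for all $a\in\R^d$
\begin{equation}\label{eq:subg}
\log\E_We^{\ip a{Z_1}}=\norm a^2/2+V_0(0)-V_0(a)\le\norm a^2/2+\ip a{\E_WZ_1}.
\end{equation}
Let $b=\E_WZ_1-\E_{W'}Z_1=w_1(m_W-m_{W'})$. The variational inequality for $X=\ip b{Z_1}$, together with \eqref{eq:subg} for $W'$, gives $\norm b^2\le2\,\KL(P_W^1\Vert P_{W'}^1)$. This proves the first claim.

For the second, couple $Z_1$ and $Z_1'$ so that $\mathcal A=\{Z_1\ne Z_1'\}$ has probability $q\le\Delta$. We may assume $q>0$. Fix a unit vector $g$, and let $U,U'$ be the centered versions of $\ip g{Z_1},\ip g{Z_1'}$. Jensen's inequality and \eqref{eq:subg} give $\exp(\tau\E[U\mid\mathcal A])\le e^{\tau^2/2}/q$ for all real $\tau$. Hence $|\E[U\mid\mathcal A]|\le\sqrt{2\log(1/q)}$, and likewise for $U'$. Since $\ip gb=q\,\E[U-U'\mid\mathcal A]+q\ip gb$, we obtain $(1-q)\norm b\le2q\sqrt{2\log(1/q)}$. The right side is increasing for $q\le1/8$, and the claim follows.
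\end{proof}

For a log-concave distribution, the $L^1$ and $L^2$ norms of a marginal are comparable. The cascade keeps this property up to a factor of the inverse temperature.

\begin{lemma}[Comparison of Moments]\label{lem:tails}
Let $k\ge1$ and $U=\ip g{\bar Z_k-m_W}$. Under the cascade of $W$, $\norm U_{L^2}\le20\norm U_{L^1}/\alpha_k$.
\end{lemma}

\begin{proof}
For Lipschitz $h$, define $\Lambda(h)=V_0(0)-S_0\cdots S_{k-1}(V_k-h)(0)$. By \eqref{eq:tilt}, $\Lambda(h)=h_0(0)$, where $h_k=h$ and
\[h_j(z)=\alpha_j\log\E_W\big[e^{h_{j+1}(Z_{j+1})/\alpha_j}\mid Z_j=z\big].\]
The map $a\mapsto a\log\E e^{X/a}$ is nonincreasing on $a>0$, and $\alpha_k\le\alpha_j\le1$. Backward induction on $j$ gives
\begin{equation}\label{eq:sandwich}
\log\E_We^{h(Z_k)}\le\Lambda(h)\le\alpha_k\log\E_We^{h(Z_k)/\alpha_k}.
\end{equation}

We may assume $\norm U_{L^1}>0$. Let $u$ be the affine function for which $u(Z_k)=\alpha_kU/(4\norm U_{L^1})$, so that $\E_W|u(Z_k)|=\alpha_k/4$. Fix $M\ge1$ and set
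\[
\tau=\alpha_k/M,\qquad h^0=\min(u,0),\qquad h^1=\min(u_+,M),\qquad h=\min(u_+,\alpha_k).
\]
For all $a,b$ we have $(1-\tau)h^0(a)+\tau h^1(b)\le h((1-\tau)a+\tau b)$. Indeed, the left side is always at most $\tau M=\alpha_k$. It is at most $0$ if $u(b)\le0$, and at most $u((1-\tau)a+\tau b)$ otherwise.

Since $V_k$ is convex, the triple $(V_k-h,V_k-h^0,V_k-h^1)$ is therefore $\tau$-convex. Apply $S_{k-1},\dots,S_0$, use Lemma~\ref{lem:valid}, and evaluate at $a=b=0$. The result is
\[\Lambda(h)\ge(1-\tau)\Lambda(h^0)+\tau\Lambda(h^1).\]
By \eqref{eq:sandwich} and $e^x\le1+2x$ on $[0,1]$, we have $\Lambda(h)\le2\,\E_Wu(Z_k)_+$. By \eqref{eq:sandwich} and Jensen's inequality, $\Lambda(h^0)\ge-\E_Wu(Z_k)_-$. Hence $\tau\Lambda(h^1)\le\alpha_k/2$, that is, $\Lambda(h^1)\le M/2$.

Markov's inequality and \eqref{eq:sandwich} now give $\Pr[u(Z_k)\ge M]\le e^{-M/2}$. The same argument applies to $-u$. Thus $\E_Wu(Z_k)^2\le1+\int_1^\infty4Me^{-M/2}\,dM\le17$, which proves the lemma.
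\end{proof}

We can now prove the stability property. For $\norm g\le1$, let
\[
\omega(g)=\sup\big\{|\E_W\psi(\ip g{Z_\infty})-\E_{W'}\psi(\ip g{Z_\infty})|\ :\ \psi:\R\to\R\text{ is $1$-Lipschitz}\big\}.
\]
The definition and the triangle inequality give
\begin{equation}\label{eq:omega}
|\ip g{m_W-m_{W'}}|\le\omega(g),\qquad|s_W(g)-s_{W'}(g)|\le2\omega(g),\qquad\omega(g)\le6+\norm{m_W-m_{W'}}.
\end{equation}

\begin{lemma}[Stability]\label{lem:stable}
There is an absolute constant $A$ with the following property. Let $0\le\Delta\le1/8$, and suppose that $\alpha_kH^2(P_W^k,P_{W'}^k)\le\Delta$ for every $k\ge1$. Then for all $\norm g\le1$,
\[\omega(g)\le A\big(\sqrt\Delta\,s_W(g)^{3/4}+\Delta^2\big).\]
\end{lemma}

\begin{proof}
It suffices to treat $\Delta>0$. Write $\omega=\omega(g)$, $H_j=H(P_W^j,P_{W'}^j)$ and $\bar s=\max(s_W(g),s_{W'}(g))\le3$. Let $k$ be the largest integer with $\alpha_k\ge4\Delta$ and $768\rho_k\ge\bar s$. Both conditions hold for $k=1$. We have $H_k\le1/2$, and maximality gives
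\begin{equation}\label{eq:level}
\rho_k\le\max\big(\bar s,(8\Delta)^8\big).
\end{equation}

Let $X=\ip g{\bar Z_k-m_W}$. By Lemma~\ref{lem:steps}(a), its mean absolute deviation under either cascade is at most $\bar s+4\rho_k\lesssim\rho_k$. By Lemma~\ref{lem:tails}, its standard deviations $\sigma,\sigma'$ under the two cascades are $O(\rho_k/\alpha_k)$. We have $\E_WX=0$, so \eqref{eq:hell} shows that $b=|\E_{W'}X|$ satisfies $b\le\frac12(\sigma+\sigma'+b)$. Hence $b\le\sigma+\sigma'$, and $X$ has $L^2$ norm $O(\rho_k/\alpha_k)$ under both cascades.

Given a $1$-Lipschitz $\psi$, define
\[
X_k=\psi(\ip g{\bar Z_k})-\psi(\ip g{m_W}),\qquad X_j=\psi(\ip g{\bar Z_j})-\psi(\ip g{\bar Z_{j-1}})\quad(j>k).
\]
Each $X_j$ is a function of $(Z_1,\dots,Z_j)$ and has $L^2$ norm $O(\rho_j/\alpha_j)$ under both cascades. This was just shown for $j=k$, and it follows from Lemma~\ref{lem:steps}(a) for $j>k$. Under both cascades, $\sum_{j\ge k}X_j$ converges in $L^2$ to $\psi(\ip g{Z_\infty})-\psi(\ip g{m_W})$. Applying \eqref{eq:hell} to each term, with $H_j\le\sqrt{\Delta/\alpha_j}$, gives
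\[
\omega\lesssim\sqrt\Delta\sum_{j\ge k}\rho_j\alpha_j^{-3/2}\lesssim\sqrt\Delta\,\rho_k^{3/4}\lesssim\sqrt\Delta\,\big(s_W(g)^{3/4}+\omega^{3/4}+\Delta^6\big).
\]
The last step uses \eqref{eq:level} and $\bar s\le s_W(g)+2\omega$. By Young's inequality, the term $O(\sqrt\Delta\,\omega^{3/4})$ is at most $\omega/2+O(\Delta^2)$. Since $\omega$ is finite, we can move $\omega/2$ to the left side.
\end{proof}

\subsection{Bounding the Regret and the Movement}

We return to the algorithm. The next lemma shows that the potential pays for each advance of the clock, and that the clock controls how fast the cascade changes.

\begin{lemma}[One Round]\label{lem:round}
For all $t\ge1$ and $k\ge1$, we have $v_t\in m_t+\frac\eta4\cB_t$ and
\[
\Phi(W_{t+1})-\Phi(W_t)\ge\frac\eta{24}(\Gamma_{t+1}-\Gamma_t),\qquad 2\alpha_k\TV(P_{W_t}^k,P_{W_{t+1}}^k)\le\Gamma_{t+1}-\Gamma_t.
\]
\end{lemma}

\begin{proof}
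We use induction on $t$. If $t$ has finite rank, the claim about $v_t$ holds by construction. Otherwise $\Gamma_t=\Gamma_{t-1}$, so the cascades of $W_{t-1}$ and $W_t$ coincide by the inductive hypothesis, and the claim carries over from round $t-1$.

Write $W=W_t$, $W'=W_{t+1}$, $\ell=\ell_t$, $s=s_t(g_t)$ and $\omega=\omega(g_t)$. Since $|\ip{g_t}{m_t-v_t}|\le\eta s/4$, the quantity $\E_W|\ip{g_t}{Z_\infty-v_t}|$ lies between $3s/4$ and $5s/4$. Therefore
\begin{equation}\label{eq:gain}
\E_W\ell\ge\gamma\eta s/2\qquad\text{and}\qquad\E_W|\ell|\le5\gamma s/2.
\end{equation}

We claim that $\omega\le\eta s/8$. Let $J=\E_W\ell-\E_{W'}\ell$. The function $\ell$ is a $2\gamma$-Lipschitz function of $\ip{g_t}z$, so $J\le2\gamma\omega$. Lemmas~\ref{lem:pot}(b) and~\ref{lem:steps}(b) give
\[\alpha_kH^2(P_W^k,P_{W'}^k)\le J\quad\text{for all }k\ge1,\qquad\text{and}\qquad\norm{m_W-m_{W'}}\le2\sqrt J.\]
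By \eqref{eq:omega} we get $J\le12\gamma+4\gamma\sqrt J$, which forces $J\le1/8$ for small $c$. Lemma~\ref{lem:stable} thus applies with $\Delta=J$. Using $J\le2\gamma\omega$ and $J^2\le J/8$, it gives
\[\omega\le A\sqrt{2\gamma\omega}\,s^{3/4}+A\gamma\omega/4.\]
For small $c$ the last term is at most $\omega/2$, and so $\omega\le8A^2\gamma s^{3/2}$. As $s\le3$ and $\gamma\le c\eta$, the claim follows for small $c$.

Lemma~\ref{lem:pot}(b,c) and \eqref{eq:gain} now give
\begin{align*}
\Phi(W')-\Phi(W)&\ge\E_{W'}\ell\ge\E_W\ell-2\gamma\omega\ge\gamma\eta s/4,\\
\alpha_k\TV(P_W^k,P_{W'}^k)&\le\E_W\ell_++\E_{W'}\ell_-\le\E_W|\ell|+2\gamma\omega\le3\gamma s.
\end{align*}
Since $\Gamma_{t+1}-\Gamma_t=6\gamma s$, these are the two inequalities in the statement.
\end{proof}

\begin{lemma}[Movement]\label{lem:move}
For every $T$, $\sum_{t<T}\norm{v_{t+1}-v_t}\le12\kappa\,\Gamma_T$.
\end{lemma}

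\begin{proof}
Lemma~\ref{lem:round} and the triangle inequality for $\TV$ show that for $p<t$ and $k\ge1$,
\begin{equation}\label{eq:clock}
\alpha_kH^2(P_{W_p}^k,P_{W_t}^k)\le\Gamma_t-\Gamma_p\qquad\text{and}\qquad\TV(P_{W_p}^1,P_{W_t}^1)\le\Gamma_t-\Gamma_p.
\end{equation}
Discard the rounds of infinite rank, since they contribute no movement. The parent relation makes the remaining rounds a forest, whose roots are the rounds of rank $0$. Among rounds $2,\dots,T$, at most $\Gamma_T/\delta_j$ have rank $j$, because each of them accounts for a different positive multiple of $\delta_j$.

\emph{Edges of the forest.} Let $t$ have rank $j\ge1$ and parent $p$, and put $\Delta=\delta_{j-1}$. No round in $(p,t]$ has rank below $j$. So $(\Gamma_p,\Gamma_t]$ contains no multiple of $\Delta$, and $\Gamma_t-\Gamma_p\le\Delta$. Fix a unit vector $g$ and apply Lemma~\ref{lem:stable} with $W=W_t$ and $W'=W_p$. Using $\Delta^{1/4}s^{3/4}\le s+\Delta$ and $\Delta^{1/4}=2c\eta2^{-j}$, we get for small $c$
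\[
2\omega(g)\le4A\Delta^{1/4}\big(s_t(g)+\Delta\big)\le\frac\eta42^{-j}\big(s_t(g)+\Delta\big)\le(\beta_j-\beta_{j-1})s_t(g)+2^{1-j}\delta_j.
\]
The parent has rank at most $j-1$, so $v_p\in m_p+\beta_{j-1}\cB_p$. By \eqref{eq:omega} and $\beta_{j-1}\le1/2$,
\[
\ip g{v_p-m_t}\le\omega(g)+\beta_{j-1}s_p(g)\le\beta_{j-1}s_t(g)+2\omega(g)\le\beta_js_t(g)+2^{1-j}\delta_j.
\]
This holds for every unit $g$, so $v_p$ is within distance $2^{1-j}\delta_j$ of the convex set $m_t+\beta_j\cB_t$. Hence $\norm{v_t-v_p}\le2^{1-j}\delta_j$. The total length of the edges is at most $\sum_{j\ge1}(\Gamma_T/\delta_j)\,2^{1-j}\delta_j=2\Gamma_T$.

\emph{Jumps between roots.} Let $a<b$ be consecutive roots. We have $\Gamma_{b-1}-\Gamma_a\le\delta_0$, and one round advances the clock by at most $18\gamma$. So $\Delta=\Gamma_b-\Gamma_a+\delta_0$ lies in $[\delta_0,1/8]$. Lemma~\ref{lem:steps}(b) and \eqref{eq:clock} give $\norm{v_b-v_a}=\norm{m_b-m_a}\le4\kappa\Delta$. There are at most $\Gamma_T/\delta_0$ such jumps, so their total length is at most $8\kappa\Gamma_T$.

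\emph{The whole path.} If every round in $(p,q]$ has larger rank than $p$, then following parents from $q$ must reach $p$. We can therefore visit the rounds in order as follows. To reach a non-root, climb from the preceding round to its parent and descend one edge. To reach a root, climb to the previous root and jump. Each edge is descended once and so is climbed at most once. By the triangle inequality, the movement is at most $4\Gamma_T+8\kappa\Gamma_T\le12\kappa\Gamma_T$.
\end{proof}

The main theorem follows by combining the last two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\theta\in K$ and let $r_t=\ip{g_t}{v_t-\theta}$. We have $\Phi(W_1)=0$ and $\norm\theta^2\le d$. Summing Lemma~\ref{lem:round} and applying Lemma~\ref{lem:pot}(a) gives
\[
\frac\eta{24}\Gamma_{T+1}\le\Phi(W_{T+1})\le\gamma\sum_{t\le T}\big(\eta|r_t|-r_t\big)+13d.
\]
Projection onto $K$ is $1$-Lipschitz, so Lemma~\ref{lem:move} gives $\Move\le12\kappa\Gamma_{T+1}$. For $c\le1/288$ we have $\eta/(24\gamma)\ge12\lambda\kappa$. Dividing by $\gamma$ and substituting $|r_t|=r_t+2(r_t)_-$, we obtain
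\[
(1-\eta)\sum_{t\le T}r_t+\lambda\,\Move\le2\eta\sum_{t\le T}(r_t)_-+\frac{13d}\gamma.
\]
Dividing by $1-\eta\in[2/3,1]$ yields
\begin{equation}\label{eq:master}
\sum_{t\le T}r_t+\lambda\,\Move\le3\eta\sum_{t\le T}(r_t)_-+\frac{20d}\gamma.
\end{equation}
So far we have assumed nothing about the feedback except $\norm{\tilde\nabla_t}\le1$. Equations~\eqref{eq:oracle} and~\eqref{eq:reduction} give
\begin{equation}\label{eq:lin}
r_t\ge f_t(x_t)-f_t(\theta)-\epsilon_t.
\end{equation}
For $\theta=x^\star$ this implies $\sum_tr_t\ge\Reg-C$ and $\sum_t(r_t)_-\le C$. Hence $\Reg+\lambda\,\Move\le(1+3\eta)C+20d/\gamma$. Finally, $\kappa=O(\sqrt{\log(1/\eta)})$, and $d=LD\sqrt d$ in our normalization.
\end{proof}

\paragraph{Running time.} We treat the centroids, widths and projections in Algorithm~\ref{alg:cascade} as exactly available. They are defined through nested integrals, and we do not know how to approximate them in polynomial time. Theorem~\ref{thm:main} is thus a statement about the minimax cost.

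\subsection{Implications: Online Convex Optimization and Convergence of the Queries}

Like the algorithm of \citet[Proposition~3.3]{pps22}, ours also has a guarantee when the functions have no common minimizer.

\begin{proposition}\label{prop:oco}
Let $f_t:K\to[0,\infty)$ be convex, with feedback as in \eqref{eq:oracle}. For every $\theta\in K$ and every $T$, Algorithm~\ref{alg:cascade} satisfies
\[
\sum_{t\le T}f_t(x_t)+\lambda L\cdot\Move\le(1+3\eta)\Big(\sum_{t\le T}f_t(\theta)+C\Big)+O\Big(\frac{1+\lambda\sqrt{\log(1/\eta)}}\eta\,LD\sqrt d\Big).
\]
\end{proposition}

\begin{proof}
Since $f_t(x_t)\ge0$, inequality~\eqref{eq:lin} gives $(r_t)_-\le f_t(\theta)+\epsilon_t$. Use this on the right side of \eqref{eq:master}, and use \eqref{eq:lin} on the left side.
\end{proof}

\paragraph{Convergence of the queries.} Run the algorithm forever with $\lambda=1$ and $\eta=1/3$ on a fixed function $f$, with finite total corruption $C$. The queries trace a path of length $O(C/L+D\sqrt d)$, so they converge. The regret is finite, so their limit minimizes $f$.

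\paragraph{Nested convex bodies.} The case $C=0$ recovers the known $O(D\sqrt d)$ movement bound for chasing nonempty compact convex sets $K\supseteq K_1\supseteq\dots\supseteq K_n$. When $K_i$ arrives, feed the algorithm subgradients of $\mathrm{dist}(\cdot,K_i)$ until its query is within $D/n$ of $K_i$. Then respond with the nearest point of $K_i$. Every point of $K_n$ is a common minimizer, so the regret bound forces each phase to end. The responses travel at most $\Move+O(D)$.

\subsection{Application to \crocs{} for the Symmetric Loss}

\begin{corollary}\label{cor:cs}
For every $\lambda\ge0$ there is a deterministic algorithm for \crocs, which knows neither $C_1$ nor $T$, with
\[\sum_{t\le T}|y_t-y_t^\star|+\lambda\sum_{t<T}\norm{x_{t+1}-x_t}\le2C_1+O\big((1+\lambda)\sqrt d\big).\]
\end{corollary}

\begin{proof}
Let $K$ be the unit ball and $f_t(x)=|\ip{u_t}x-y_t^\star|$. The learner can compute $-\sigma_tu_t$, which is an exact subgradient of $f_t$ at $x_t$. Moreover $f_t(\theta^\star)=|z_t|$. Apply Proposition~\ref{prop:oco} with $L=1$, $D=2$, $C=0$ and $\eta=1/3$.
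\end{proof}

\section{An $\Omega(C+(1+\lambda)\sqrt d)$ Lower Bound}\label{sec:lower}

We now show that the bound of Theorem~\ref{thm:main} with $\eta=1/3$ is optimal up to a constant factor. We also show that the additive term of Proposition~\ref{prop:oco} is optimal up to the factor $\sqrt{\log(1/\eta)}$. The proof is the standard random-sign construction, with each loss repeated so that moving does not help.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $K\subset\R^d$ be a cube of diameter $D$, let $\lambda\ge0$, and consider any randomized learner.
\begin{enumerate}
\item[(a)] For every $C\ge0$, there is an instance of \croco{} on which the expectation of $\Reg+\lambda L\cdot\Move$ is at least $C/2+(1+\lambda)LD\sqrt d/4$.
\item[(b)] Let $\eta\in(0,1/3]$. Suppose that $\E[\sum_tf_t(x_t)+\lambda L\cdot\Move]\le(1+3\eta)\min_{\theta\in K}\sum_tf_t(\theta)+R$ for all sequences of nonnegative convex $L$-Lipschitz losses with exact subgradients. Then $R=\Omega((1+\lambda)LD\sqrt d/\eta)$.
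\end{enumerate}
\end{theorem}

\begin{proof}
We may take $L=1$ and $K=[-a,a]^d$, where $a=D/(2\sqrt d)$. Let $n=\lfloor1+\lambda\rfloor$, so that $dna\ge(1+\lambda)D\sqrt d/4$. A \emph{block} on coordinate $i$ consists of $n$ rounds with loss $f(x)=a-\sigma x^{(i)}$ and exact gradients. Here $\sigma$ is a uniform sign, independent of all earlier feedback.

Let $e$ be the loss in the first round of a block, and let $M$ be the movement within the block. Each of the other $n-1\le\lambda$ rounds has loss at least $e-M$. So the loss of the block plus $\lambda M$ is at least $ne$, whose expectation is $na$.

(a) Draw independent signs $\sigma_1,\dots,\sigma_d$ and take an integer $N>C/(2a)$. Begin with $N$ rounds with loss $\frac C{2aN}(a-\sigma_1x^{(1)})$ and feedback $0$. This loss takes values in $[0,C/N]$, so \eqref{eq:oracle} holds with $\epsilon_t=C/N$. These rounds reveal nothing and have expected total loss $C/2$. Then play one block on each coordinate $i$, with sign $\sigma_i$. All losses are nonnegative and vanish at $a(\sigma_1,\dots,\sigma_d)$. The expected cost is at least $C/2+dna$, and some choice of signs attains this.

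(b) Play $N$ independent blocks on each coordinate. The learner's expected cost is at least $dnaN$. A sum of $N$ independent signs has expected absolute value at least $\sqrt N/2$, by Khintchine's inequality. So the best fixed point has expected loss at most $dna(N-\sqrt N/2)$, and $R\ge dna(\sqrt N/2-3\eta N)$. If $\eta\le1/12$, taking $N=\lfloor1/(12\eta)\rfloor^2$ gives $R\ge dna/(96\eta)$. If $\eta>1/12$, take $N=1$. The best fixed point then has loss zero, so $R\ge dna$.
\end{proof}

\section{Discussion}

We determined the minimax cost of corruption-robust convex optimization when the learner pays for movement. It is $\Theta(C+(1+\lambda)LD\sqrt d)$, so the price of movement does not multiply the corruption term. For $\lambda=O(1)$, this is the same order as the optimal regret alone. \citet{pps22} asked whether a density-based method can reach $O(C+d)$ for the symmetric loss. Variable-metric methods have already passed that bound, and Corollary~\ref{cor:cs} shows that densities do so as well.

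Three questions remain open. The first is computational: \emph{can regret plus movement $O(C+LD\sqrt d)$ be achieved in polynomial time?} The second is whether the factor $\sqrt{\log(1/\eta)}$ is necessary as the coefficient of $C$ approaches one. In our proof it arises only from the jumps between roots in Lemma~\ref{lem:move}. The third is whether $\eta$ can be tuned online, as \citet{sakaue26b} does for regret alone, without increasing the order of the movement.

\begin{thebibliography}{99}\small

\bibitem[Argue et~al.(2020)]{aggt20} C.~J. Argue, A.~Gupta, G.~Guruganesh, and Z.~Tang. Chasing convex bodies with linear competitive ratio. In \emph{SODA}, 2020.

\bibitem[arXiv:2612.21049(2026)]{nested26} \emph{Chasing nested convex bodies optimally}. Preprint, arXiv:2612.21049, 2026.

\bibitem[Asadi and Abbe(2020)]{aa20} A.~R. Asadi and E.~Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural networks. \emph{Journal of Machine Learning Research}, 21, 2020.

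\bibitem[Auffinger and Chen(2015)]{ac15} A.~Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Communications in Mathematical Physics}, 335, 2015.

\bibitem[Borell(1974)]{borell74} C.~Borell. Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12, 1974.

\bibitem[Bubeck et~al.(2020)]{bklls20} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke. Chasing nested convex bodies nearly optimally. In \emph{SODA}, 2020.

\bibitem[Cai et~al.(2026)]{cai26} Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas, and D.~Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

\bibitem[Christianson(2026)]{christianson26} N.~Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

\bibitem[Coester and Lee(2019)]{cl19} C.~Coester and J.~R. Lee. Pure entropic regularization for metrical task systems. In \emph{COLT}, 2019.

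\bibitem[Cutkosky(2020)]{cutkosky20} A.~Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In \emph{ICML}, 2020.

\bibitem[Gaillard and Gerchinovitz(2015)]{gg15} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{COLT}, 2015.

\bibitem[Gollapudi et~al.(2021)]{gollapudi21} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme, and J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In \emph{NeurIPS}, 2021.

\bibitem[Guerra(2003)]{guerra03} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Communications in Mathematical Physics}, 233, 2003.

\bibitem[Gupta et~al.(2026)]{gupta26} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.~P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

\bibitem[Kalai and Vempala(2005)]{kv05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.

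\bibitem[Krishnamurthy et~al.(2023)]{klps23} A.~Krishnamurthy, T.~Lykouris, C.~Podimata, and R.~Schapire. Contextual search in the presence of adversarial corruptions. \emph{Operations Research}, 71(4), 2023.

\bibitem[Liu et~al.(2021)]{liu21} A.~Liu, R.~Paes Leme, and J.~Schneider. Optimal contextual pricing and extensions. In \emph{SODA}, 2021.

\bibitem[Paes Leme et~al.(2022)]{pps22} R.~Paes Leme, C.~Podimata, and J.~Schneider. Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528. Extended abstract in \emph{COLT}, 2022.

\bibitem[Pr\'ekopa(1973)]{prekopa73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.

\bibitem[Sakaue(2026a)]{sakaue26a} S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

\bibitem[Sakaue(2026b)]{sakaue26b} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

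\bibitem[Sellke(2020)]{sellke20} M.~Sellke. Chasing convex bodies optimally. In \emph{SODA}, 2020.

\bibitem[Zhou(2026)]{zhou26} Z.~Zhou. Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967, 2026.

\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Let $(G,G^0,G^1)$ be a $\tau$-convex triple of Lipschitz functions, and let $z=(1-\tau)a+\tau b$. Since $\varphi_k$ is log-concave, the three functions of $\xi$
\[
e^{-G(z+\xi)/\alpha_k}\varphi_k(\xi),\qquad e^{-G^0(a+\xi)/\alpha_k}\varphi_k(\xi),\qquad e^{-G^1(b+\xi)/\alpha_k}\varphi_k(\xi)
\]
satisfy the hypothesis of the Pr\'ekopa--Leindler inequality. Its conclusion is $S_kG(z)\le(1-\tau)S_kG^0(a)+\tau S_kG^1(b)$. Taking $G=G^0=G^1$ shows in particular that $S_k$ preserves convexity.

The operator $S_k$ is monotone, and it commutes with translations and with adding constants. It is therefore nonexpansive in the supremum norm and does not increase Lipschitz constants. Let $W$ be $\nu$-Lipschitz, and put $B=\log\E e^{\nu\norm\xi}$ for $\xi\sim N(0,I)$. Since $\rho_k\le\alpha_k$, every $\nu$-Lipschitz $G$ satisfies
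\[
-\alpha_kB\le S_kG-G\le\alpha_k\nu\,\E\norm\xi\le\alpha_kB.
\]
It follows that $\norm{S_k\cdots S_{n+1}W-S_k\cdots S_nW}_\infty\le\alpha_{n+1}B$, which is summable in $n$. So $V_k$ exists as a uniform limit of convex $\nu$-Lipschitz functions, $V_k=S_kV_{k+1}$, and $\norm{V_k-W}_\infty\le2\alpha_kB$. The function $e^{-V_k/\alpha_k}$ is the Gaussian convolution of a positive function of at most exponential growth, so $V_k$ is smooth.

The identity $V_k=S_kV_{k+1}$ says that \eqref{eq:kernel} integrates to one. Given $Z_k$, the density of $(Z_{k+1}-Z_k)/\rho_k$ at $\xi$ is at most $e^{B+\nu\norm\xi}\varphi_0(\xi)$. Hence $\E_W\norm{Z_{k+1}-Z_k}^2/\rho_k^2$ is bounded uniformly in $k$. Since $\sum_k\rho_k<\infty$, the chain converges in $L^2$.
\end{proof}

\end{document}
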